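\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry,enumitem,natbib,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\newcommand{\lvl}[1]{\textsf{\footnotesize[#1]}}

\title{How Many Free Levels Absorb the Row Dispersion:\\
A Credibility Threshold in Loss Reserving}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When each of the $I$ accident years of a loss triangle has its own level,
the profile likelihood of the row dispersion is known to be maximised at
homogeneity. We determine how many free levels are enough for this. Let
accident years of equal volume share $p$ levels in any way. As $I$ grows,
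the profile increases strictly towards homogeneity when $p/I$ exceeds the
B\"uhlmann credibility factor $Z$ of one accident year, and has a finite
maximiser when $p/I$ is below $Z$. The transition takes $O(\sqrt I)$
levels. This holds at every fixed claim volume, for the exact likelihood
of counts and the Poisson working likelihood of amounts. For the exact
compound likelihood of amounts the same threshold appears in the
large-volume limit, under every correctly specified log-linear anchor. At
$p=I$ we prove that the exact profile is strictly increasing on every
non-zero triangle, and in the single-frailty model we find its least
possible slope, which depends only on the number of positive cells in
each row.
\end{abstract}

\section{Introduction}\label{sec:intro}

A reserving model spends parameters on its accident-year levels and reads
the heterogeneity between accident years from what is left over.
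\citet[Theorem~1]{VO} proved that nothing is left when every year has its
own level. In a compound frequency--severity hierarchy, the profile
likelihood of the row dispersion $\kappa_r$ is then maximised only at
$\kappa_r=\infty$, an extreme case of the incidental-parameter problem of
\citet{NS}. That theorem needs all $I$ levels to be free, and it compares
each finite dispersion only with infinity. We ask how many free levels
produce the same boundary, and what the profile does on the way to it.

The answer is a credibility factor. Suppose that an accident year has
$\nu$ expected claims. The share of the variance of its count that is due
to heterogeneity is
\[
Z=\frac{\nu}{\nu+\kappa_r},
\]
the weight that credibility theory gives to the year's own experience
\citep{BG}. Fitting $p$ levels removes the share $p/I$ of the variance
from the residuals, so that for $p/I>Z$ they look underdispersed. This
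calculation only makes $\kappa_r=\infty$ a local maximum, and in a
negative binomial model with several means a local maximum at infinity
need not be global (Remark~\ref{rem:both}). Our main result is that, with
high probability, the whole profile is then increasing, whatever the
sizes of the groups that share a level.

We label results according to three regimes:
\begin{description}[leftmargin=1.2cm,labelwidth=0.8cm,itemsep=1pt]
\item[\lvl{E}] \emph{every triangle}: a deterministic statement;
\item[\lvl{L}] \emph{long triangles}: many accident years at a fixed claim
volume;
\item[\lvl{V}] \emph{large volumes}: many claims in a triangle of fixed
size.
\end{description}

Both ends of the range $1\le p\le I$ have been studied. At $p=I$,
monotonicity of the profile is stated for single-frailty counts by
\citet[Remark~3]{VOnb}, and is observed numerically for amounts by
\citet[Section~7.1]{VO}. At $p=1$, the shape of a negative binomial sample
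has a finite maximum-likelihood estimate exactly when the sample variance
exceeds the mean. This was conjectured by \citet{Anscombe} and proved by
\citet{Simonsen} and \citet{LR}. For regression, \citet{GP} give a
sufficient condition for a finite estimate. The boundary calls for the
converse, which we have not found in the literature for a growing number
of means.

\subsection{Contributions}

\begin{enumerate}[label=(\arabic*),leftmargin=*,itemsep=4pt]
\item \emph{The shape of the free-level profile.} The exact profile is
strictly increasing, in amounts and in counts, with or without a cell
shock. Without the shock we find its least slope over all severity
parameters and development patterns (Theorem~\ref{thm:free}). In that
model this also removes the attainment hypothesis from the jointly
profiled result of \citet[Corollary~4.4]{VO}, and shows that the boundary
survives the anchoring of a positive fraction of the rows
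(Proposition~\ref{prop:anchors}).
\item \emph{The credibility threshold.} For grouped levels with equal
volumes or equal group sizes, the boundary appears at $p=ZI+O(\sqrt I)$.
Anscombe's criterion decides it with probability $1-O(1/I)$, even inside
this window (Theorem~\ref{thm:threshold}).
\item \emph{The boundary at a fixed triangle size.} For the exact
likelihood under any correctly specified log-linear anchor, we obtain the
large-volume limit of the probability of the boundary
(Theorem~\ref{thm:volume}). With equal volumes it is
$\Pr\{\chi^2_{I-p}<(1-Z)I\}$.
\end{enumerate}

Section~\ref{sec:model} fixes the model, Sections~\ref{sec:free}
to~\ref{sec:volume} prove the three results in turn, and
Section~\ref{sec:implications} gives their implications and scope.

\section{The Hierarchy and Its Profile Likelihood}\label{sec:model}

\subsection{The hierarchy}

We use the model of \citet[Definition~2.1]{VO}. For accident year
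$i\le I$ and development year $j\le J$,
\[
N_{ij}\mid U_i,\varepsilon_{ij}\sim
\mathrm{Poisson}(\mu_iU_i\varepsilon_{ij}w_j),
\qquad X_{ij}=\sum_{l=1}^{N_{ij}}Y_{ijl}.
\]
The frailties $U_i\sim\mathrm{Gamma}(\kappa_r,\kappa_r)$, the cell shocks
$\varepsilon_{ij}\sim\mathrm{Gamma}(\kappa_c,\kappa_c)$ and the severities
$Y_{ijl}\sim\mathrm{Gamma}(\alpha,\gamma)$ are independent; Gamma laws are
written by shape and rate. An infinite dispersion makes its multiplier
equal to one, and $\kappa_c=\infty$ is the \emph{single-frailty} model.
Either the counts or the amounts are observed, for $i+j\le I+1$. A row is
\emph{informative} if it has a positive observed cell.

\paragraph{Notation.} Put $\theta=(w,\alpha,\gamma,\kappa_c)$,
$\bar Y=\E Y$ and $A=\E Y^2/\E Y$. For counts read $Y\equiv1$, so that
$X_{ij}=N_{ij}$ and $\bar Y=A=1$. In each row we rescale the weights so
that the observed ones sum to one, absorbing the factor into the level.
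Then $\mu_i$ is the expected number of observed claims. Sums over $j$ run
over observed cells. In the single-frailty model the scaled row total
$y_i=\sum_jX_{ij}/A$ has mean and variance
\begin{equation}\label{eq:volume}
\nu_i=\mu_i\bar Y/A,\qquad \sigma_i^2=\nu_i+\nu_i^2/\kappa_r.
\end{equation}
We call $\nu_i$ the \emph{volume} of the row. It is $\mu_i$ for counts and
$\mu_i\alpha/(1+\alpha)$ for amounts.

\subsection{The known boundary}

We keep $\kappa_r$ for the true row dispersion and write $\kappa$ for the
argument of the likelihood. Let $f_i(\lambda)$ be the likelihood of row
$i$ given $\mu_iU_i=\lambda$. With
$U_\kappa\sim\mathrm{Gamma}(\kappa,\kappa)$ and $U_\infty=1$, put
\[
L_i(\mu,\kappa)=\E f_i(\mu U_\kappa),\qquad
M_i(\kappa)=\sup_{\mu>0}L_i(\mu,\kappa).
\]
An all-zero row has $M_i\equiv1$. For an informative row,
\citet[Theorem~1]{VO} shows that $M_i(\kappa)<M_i(\infty)$ for finite
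$\kappa$, and that $M_i(\kappa)\to M_i(\infty)$. From that paper we use
only the following fact.

\begin{lemma}[Attainment; {\citealp[Lemma~4.3]{VO}}]\label{lem:attain}
For an informative row and $0<\kappa\le\infty$, the function
$L_i(\cdot,\kappa)$ is positive and continuous and tends to zero at $0$
and at $\infty$. In particular its supremum is attained.
\end{lemma}

\subsection{A reference profile}

Let $\psi$ be the digamma function. Binet's formula reads
\[
D(x):=\log x-\psi(x)=\int_0^\infty e^{-xt}\beta(t)\,dt,
\qquad \beta(t)=\frac1{1-e^{-t}}-\frac1t .
\]
Here $\frac12<\beta(t)<1$ for $t>0$, and $\beta(t)-\frac12\sim t/12$ as
$t\to0$. For $k\ge0$ define
\[
P_k(\kappa)=\frac{\Gamma(\kappa+k)\,\kappa^\kappa e^k}
{\Gamma(\kappa)\,(\kappa+k)^{\kappa+k}},\qquad P_k(\infty)=1.
\]
This is $M(\kappa)/M(\infty)$ for $f(\lambda)=\lambda^ke^{-\lambda}$, that
is, for a row with $k$ observed claims. It is continuous at infinity, and
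$(\log P_k)'(\kappa)=D(\kappa)-D(\kappa+k)$. The bounds on $\beta$ give
\begin{equation}\label{eq:Pbounds}
\frac{k}{2\kappa(\kappa+k)}\le(\log P_k)'(\kappa)\le\frac{k}{\kappa(\kappa+k)},
\qquad
\Bigl(1+\frac k\kappa\Bigr)^{-1}\le P_k(\kappa)\le
\Bigl(1+\frac k\kappa\Bigr)^{-1/2}.
\end{equation}

\section{What Free Levels Do on Every Triangle}\label{sec:free}

Let $k_i$ be the number of claims that row $i$ is certain to contain. It
is the row total for counts and the number of positive cells for amounts.
We drop the row index when only one row is involved.

\subsection{The row likelihood}

The compound likelihood has no elementary closed form, but it has a
product form. This rests on a theorem of Laguerre
\citep[Section~8.6]{Titchmarsh}: if $G$ is a real entire function of genus
at most one whose zeros are all real and negative, then the zeros of
$\sum_{n\ge0}G(n)z^n/n!$ are all real and negative. Its application to
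Wright functions, such as $W$ below, is known \citep[see][]{CC}.

\begin{lemma}[Product form \lvl{E}]\label{lem:product}
Let $\kappa_c=\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item There are $f_0>0$ and $z_l>0$ with $\sum_l1/z_l<\infty$ such that
\[
f(\lambda)=f_0\,\lambda^ke^{-\lambda}\prod_l(1+\lambda/z_l).
\]
For counts the product is empty. For amounts $\sum_l1/z_l$ is
proportional to $\gamma^\alpha$ when the data, $w$ and $\alpha$ are fixed.
\item The function
$m(\lambda)=\lambda+\lambda f'(\lambda)/f(\lambda)
=k+\sum_l\lambda/(\lambda+z_l)$ is concave and non-decreasing. Let
$\hat\lambda$ be the maximiser of $f$, with $\hat\lambda=0$ for an
all-zero row. Then $m(\hat\lambda)=\hat\lambda$, and $m(\lambda)>\lambda$
exactly when $\lambda<\hat\lambda$.
\item For amounts, with $\rho=1/(1+\alpha)$,
\[
m(\lambda)=\sum_j(\lambda w_j)^\rho(X_j/\bar Y)^{1-\rho}+O(1),
\qquad \hat\lambda\le\sum_jX_j/\bar Y+O(1),
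\]
with constants that depend only on $\alpha$ and $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The count case is immediate. For amounts, a zero cell contributes
$e^{-\lambda w_j}$ and a positive cell contributes
\[
X_j^{-1}e^{-\gamma X_j-\lambda w_j}\,W\bigl(\lambda w_j(\gamma X_j)^\alpha\bigr),
\qquad
W(z)=\sum_{n\ge1}\frac{z^n}{n!\,\Gamma(n\alpha)}
=\alpha z\sum_{n\ge0}\frac{z^n}{n!\,\Gamma(n\alpha+\alpha+1)}.
\]
Laguerre's theorem with $G(x)=1/\Gamma(\alpha x+\alpha+1)$ shows that
$W(z)/z$ has only negative zeros. Its order is $1/(1+\alpha)<1$ by
Stirling's formula. Hadamard's theorem therefore writes it as a constant
times $\prod_l(1+z/\zeta_l)$, with $\zeta_l>0$ and
$\sum_l1/\zeta_l<\infty$. Multiplying over the cells gives (i).

(ii) The formula for $m$ follows from (i). For an informative row,
$\log f$ is strictly concave with derivative $m(\lambda)/\lambda-1$, which
decreases from $+\infty$ to $-1$. For an all-zero row, $m=0$.

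(iii) Fix $z>0$ and let $K$ have the law
$\Pr(K=n)=z^n/\{n!\,\Gamma(n\alpha)W(z)\}$, $n\ge1$. Its mean is
$\bar K=zW'(z)/W(z)\ge1$. By the product form, $K$ is a sum of independent
Bernoulli variables, so its $r$th factorial moment is at most $\bar K^r$.
Hence $\E K^r\le\bar K^r(1+C_r/\bar K)$ for each integer $r\ge1$. Taking
$r\ge1+\alpha$ and applying Lyapunov's inequality gives
\[
\E K^{1+\alpha}=\bar K^{1+\alpha}\{1+O(1/\bar K)\},
\qquad \E K^\alpha=O(\bar K^\alpha).
\]
Put $\varphi(n)=n\Gamma(n\alpha)/\Gamma(n\alpha-\alpha)$, with
$\varphi(1)=0$. Then $\varphi(n)\Pr(K=n)=z\Pr(K=n-1)$, so
$\E\varphi(K)=z$. Since
$\varphi(n)=\alpha^\alpha n^{1+\alpha}+O(n^\alpha)$, we obtain
$z/\alpha^\alpha=\bar K^{1+\alpha}\{1+O(1/\bar K)\}$. The inequality
$|x^\rho-1|\le|x-1|$ for $x\ge0$ now gives
$\bar K=(z/\alpha^\alpha)^\rho+O(1)$, uniformly in $z$. Summing over the
positive cells, with $\gamma=\alpha/\bar Y$, proves the first formula. By
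the weighted arithmetic--geometric mean inequality it implies
$\hat\lambda=m(\hat\lambda)\le\rho\hat\lambda+(1-\rho)\sum_jX_j/\bar Y+O(1)$,
which gives the second.
\end{proof}

\subsection{The slope of the profile}

The next lemma compares the posterior of the frailty with a Gamma law of
the same mean. The comparison is the standard passage from relative
log-concavity to the convex order \citep{Whitt,Yu}.

\begin{lemma}[Slope at a fixed level \lvl{E}]\label{lem:slope}
Let $\kappa_c=\infty$, $\mu>0$ and $\kappa<\infty$. Let $\pi$ be the
density on $(0,\infty)$ proportional to
$f(\mu u)u^{\kappa-1}e^{-\kappa u}$, and put $\bar u=\E_\pi U$ and
$\bar m=\E_\pi m(\mu U)$. Then
\begin{align}
\mu\,\partial_\mu\log L&=\kappa(\bar u-1)=\bar m-\mu\bar u,\label{eq:dmu}\\
\partial_\kappa\log L&\ge(\log P_k)'(\kappa)-(\bar u-1-\log\bar u).
\label{eq:dkappa}
\end{align}
\end{lemma}

\begin{proof}
Write $L$ as the integral of $f$ against the
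$\mathrm{Gamma}(\kappa,\kappa/\mu)$ density. Differentiating that density
gives the first equality in \eqref{eq:dmu}, and also
\[
\partial_\kappa\log L=D(\kappa)+\E_\pi\log U+1-\bar u.
\]
Differentiating $L=\E f(\mu U_\kappa)$ in $\mu$ gives the second equality.
These steps are valid because $f$ and $\lambda f'$ are bounded.

Let $g$ be the Gamma density with shape $\kappa+k$ and mean $\bar u$. By
Lemma~\ref{lem:product}(i), $\log(\pi/g)$ is concave, so $\{\pi>g\}$ is an
interval $(u_1,u_2)$. Unless $\pi=g$, we have $0<u_1<u_2<\infty$, because
distinct densities with equal means cross at least twice. Subtract from
$\log u$ the affine function that agrees with it at $u_1$ and $u_2$. The
difference is positive inside the interval and negative outside, and
affine functions integrate to zero against $\pi-g$. Therefore
$\E_\pi\log U\ge\E_g\log U=\log\bar u-D(\kappa+k)$, which proves
\eqref{eq:dkappa}.
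\end{proof}

\begin{theorem}[Monotonicity and least slope \lvl{E}]\label{thm:free}
The following hold on every amount or count triangle.
\begin{enumerate}[label=(\roman*),nosep]
\item For every $\theta$, with or without the cell shock, the profile
$M_i$ of each informative row is strictly increasing on $(0,\infty]$.
\item If $\kappa_c=\infty$, then for $0<\kappa<\kappa'\le\infty$,
\[
\frac{M_i(\kappa')}{M_i(\kappa)}\ge
\frac{P_{k_i}(\kappa')}{P_{k_i}(\kappa)}.
\]
Equality holds for counts. For amounts the right-hand side is the limit
of the left-hand side as $\gamma\to0$, so it is the best bound that does
not depend on $\theta$.
\item Let $\Theta$ be any non-empty set of single-frailty parameters, and
put $\mathcal L(\kappa)=\sup_{\theta\in\Theta}\prod_iM_i(\kappa)$. Then
$\mathcal L/\prod_iP_{k_i}$ is non-decreasing. If some row is informative,
$\mathcal L$ is strictly increasing wherever it is finite.
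\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $\kappa<\kappa'$ the classical Beta--Gamma identity gives
\begin{equation}\label{eq:beta}
U_\kappa\overset{d}{=}BU_{\kappa'},
\end{equation}
with independent factors. Here $B$ is $\kappa'/\kappa$ times a
$\mathrm{Beta}(\kappa,\kappa'-\kappa)$ variable, or $B=U_\kappa$ if
$\kappa'=\infty$. Let $\mu^*$ attain $M(\kappa)$. Then
$M(\kappa)=\E L(\mu^*B,\kappa')$. The integrand is at most $M(\kappa')$.
By Lemma~\ref{lem:attain} it is strictly smaller when $B$ is near zero,
an event of positive probability.

(ii) We may take the row to be informative. By H\"older's inequality,
$\log L(\mu,\kappa)-\log\{\kappa^\kappa/\Gamma(\kappa)\}$ is convex in
$\kappa$. Its supremum over $\mu$ is finite and convex, so $M$ is
continuous on $(0,\infty)$. At a maximiser $\mu^*$ of $L(\cdot,\kappa)$,
\eqref{eq:dmu} gives $\bar u=1$, and the last term of \eqref{eq:dkappa}
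vanishes. Since $M\ge L(\mu^*,\cdot)$ with equality at $\kappa$, the lower
right Dini derivative of $\log(M/P_k)$ is non-negative at every $\kappa$.
A continuous function with this property is non-decreasing. The case
$\kappa'=\infty$ follows from $M\le M(\infty)$ and $P_k\to1$.

For the equality statements put $\epsilon=\sum_l1/z_l$. Then $f/f_0$ lies
between $\lambda^ke^{-\lambda}$ and $\lambda^ke^{-(1-\epsilon)\lambda}$.
If $\epsilon<1$, it follows that
\[
1\le\frac{M(\kappa)}{f_0k^ke^{-k}P_k(\kappa)}\le(1-\epsilon)^{-k}
\qquad(0<\kappa\le\infty).
\]
For counts $\epsilon=0$, and for amounts $\epsilon\to0$ as $\gamma\to0$.

(iii) The $k_i$ do not depend on $\theta$, and a supremum of
non-decreasing functions is non-decreasing. By \eqref{eq:Pbounds}, $P_k$
is strictly increasing for $k\ge1$.
\end{proof}

The bound needs no fit. On any $10\times10$ amount triangle with positive
cells, \eqref{eq:Pbounds} shows that the single-frailty profile at
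$\kappa=5$ is at most $\prod_{k=1}^{10}(1+k/5)^{-1/2}<0.03$ times its
value at infinity, whatever the payments and whatever $\theta$.

\subsection{What a few anchors add}

A slope that is bounded below leaves room for some levels not to be free.

\begin{proposition}[Partly anchored levels \lvl{E, L}]\label{prop:anchors}
Fix $\theta$ with $\kappa_c=\infty$. Let the levels of a set $\mathcal A$
of rows range over an arbitrary non-empty subset of $(0,b]^{\mathcal A}$,
and let the other levels be free. If the number $I_0$ of informative free
rows satisfies
\begin{equation}\label{eq:few}
I_0>2\sum_{i\in\mathcal A}\max(1,b,\hat\lambda_i)^2,
\end{equation}
then the exact profile likelihood is strictly increasing on $(0,\infty]$.
If $\kappa_r$ is fixed and the true levels lie in a fixed compact subset
of $(0,\infty)$, there is $\epsilon>0$ such that \eqref{eq:few} has
probability $1-O(1/I)$ for every non-random $\mathcal A$ with
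$|\mathcal A|\le\epsilon I$.
\end{proposition}

\begin{proof}
Take an anchored row at a level $\mu\le b$, and put
$d=\max(1,b,\hat\lambda)$. By \eqref{eq:dmu},
$\bar u=(\kappa+\bar m)/(\kappa+\mu)$. If $\bar m>\mu$, then $\bar u>1$,
so \eqref{eq:dmu} and Jensen's inequality give
$\mu\bar u<\bar m\le m(\mu\bar u)$. Lemma~\ref{lem:product}(ii) then gives
$\mu\bar u<\hat\lambda$, and hence $\bar m\le\hat\lambda$. In every case
$d_0=\max(\mu,\bar m)\le d$, and
\[
\bar u-1-\log\bar u\le\frac{(\bar u-1)^2}{\bar u}
=\frac{(\bar m-\mu)^2}{(\kappa+\mu)(\kappa+\bar m)}
\le\frac{d_0^2}{\kappa(\kappa+d_0)}\le\frac{d^2}{\kappa(\kappa+1)}.
\]
By \eqref{eq:dkappa} the log-likelihood of this row has slope at least
$-d^2/\{\kappa(\kappa+1)\}$. By Theorem~\ref{thm:free}(ii) and
\eqref{eq:Pbounds}, the log-profile of each informative free row grows at
rate at least $1/\{2\kappa(\kappa+1)\}$. Put
$\delta=I_0/2-\sum_{i\in\mathcal A}d_i^2>0$. For each choice of the
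anchored levels, the profile multiplied by $(1+1/\kappa)^\delta$ is
non-decreasing. This includes $\kappa=\infty$, because
$L_i(\mu,\kappa)\to f_i(\mu)$. The supremum over the anchored levels has
the same property, and so is strictly increasing.

For the last statement, each row is informative with probability bounded
away from zero, and $\E\hat\lambda_i^4$ is bounded by
Lemma~\ref{lem:product}(iii). For small $\epsilon$, the means of the two
sides of \eqref{eq:few} differ by at least a positive multiple of $I$, and
their variances are $O(I)$. Chebyshev's inequality completes the proof.
\end{proof}

The boundary therefore begins before $p/I$ reaches one. The next section
locates it.

\section{The Credibility Threshold}\label{sec:threshold}

\subsection{Grouped levels}

Let $\kappa_c=\infty$ and $\kappa_r<\infty$. Partition the accident years,
without reference to the data, into $p$ groups. The years of a group have
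the same true volume, and the fit gives each group one free level. Write
$n_i$ for the size of the group containing row $i$, and $\bar y_i$ for the
mean of the scaled totals in that group. Thus $\sum_i1/n_i=p$.

Given its scaled intensity $\lambda$, row $i$ is assigned the likelihood
$\lambda^{y_i}e^{-\lambda}$. For counts this is exact up to a constant
factor. For amounts it is the Poisson working law for $X_{ij}/A$ used in
\citet[Section~8.1]{VO}, with $A$ at its true value; the data still follow
the compound model. After integrating out the frailty, the fitted level
is $\bar y_i$ for every $\kappa$. The log-profile is therefore
\[
\ell(\kappa)=\sum_i\Bigl\{\log\frac{\Gamma(\kappa+y_i)}{\Gamma(\kappa)}
+\kappa\log\kappa+\bar y_i\log\bar y_i
-(\kappa+\bar y_i)\log(\kappa+\bar y_i)\Bigr\},
\]
and it is continuous at $\kappa=\infty$. Its derivative is
$\sum_i\{\psi(\kappa+y_i)-\psi(\kappa)-\log(1+\bar y_i/\kappa)\}$.
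Following the idea of \citet{LR}, we write this as a Laplace transform:
\begin{equation}\label{eq:H}
\ell'(\kappa)=\int_0^\infty e^{-\kappa t}H(t)\,dt,\qquad
H=\sum_iH_i,\qquad
H_i(t)=\frac{1-e^{-ty_i}}{1-e^{-t}}-\frac{1-e^{-t\bar y_i}}{t}.
\end{equation}
The function $H$ is smooth and bounded on $[0,\infty)$. Expanding at zero
gives $H(0)=0$ and $H'(0)=T/2$, where
\[
T=\sum_iy_i-\sum_i(y_i-\bar y_i)^2 .
\]
For one group, $T\ge0$ is Anscombe's criterion for an infinite estimate.
By \eqref{eq:volume},
\begin{equation}\label{eq:ET}
\E T=\sum_i\Delta_i,\qquad
\Delta_i=\nu_i-\Bigl(1-\frac1{n_i}\Bigr)\sigma_i^2
=\frac{\sigma_i^2}{n_i}-\frac{\nu_i^2}{\kappa_r}.
\end{equation}

\subsection{The expected score}

The statistic $T$ describes $H$ only near $t=0$. The key step is a lower
bound on $\E H_i(t)$, for all $t$, by a multiple of $\Delta_i$ that does
not depend on the size of the group. Such bounds can be added over any
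partition.

\begin{lemma}[A minorant for every group size]\label{lem:minorant}
For a row of volume $\nu$ put $q(\nu,t)=(1-\E e^{-ty})/(2\nu)$. Then $q$
is positive and non-increasing in $\nu$, and for all $t>0$,
\[
\E H_i(t)\ge q(\nu_i,t)\Bigl[\Delta_i+\frac{2\nu_i}{n_i}
\bigl\{\beta(t)-\tfrac12\bigr\}\Bigr].
\]
\end{lemma}

\begin{proof}
Drop the row index and put $h=1/n$. Conditioning on the frailty gives
$\E e^{-ty}=e^{-\Lambda(t)}$, where
\[
\Lambda(t)=\kappa_r\log\{1+\nu\omega(t)/\kappa_r\},\qquad
\omega(t)=\frac{A}{\bar Y}\,\E\bigl[1-e^{-tY/A}\bigr].
\]
As a function of $\nu$, $1-e^{-\Lambda}$ is concave and vanishes at zero.
Hence $q$ is non-increasing in $\nu$.

The size-biased severity has mean $A$, so Jensen's inequality gives
$\omega'(t)=\E[Ye^{-tY/A}]/\bar Y\ge e^{-t}$. Thus
$\omega(t)\ge1-e^{-t}$. Together with $\log(1+z)\ge z/(1+z/2)$ this yields
\begin{equation}\label{eq:recip}
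\frac{\nu}{\Lambda(t)}\le\frac1{\omega(t)}+\frac{\nu}{2\kappa_r}
\le\frac1{1-e^{-t}}+\frac{\nu}{2\kappa_r}.
\end{equation}

A compound negative binomial variable is compound Poisson. If $\Pi$ is
the L\'evy measure of $y$, then
$\Lambda(t)/t=\int_0^\infty e^{-tx}\,\Pi\bigl((x,\infty)\bigr)\,dx$. This
function is convex and decreasing, with value $\nu$ at zero. Convexity
between $0$ and $t$ gives
\[
-\log\E e^{-t\bar y}=t\,\frac{\Lambda(ht)}{ht}
\le(1-h)\nu t+h\Lambda(t)=:\tilde\Lambda,
\]
and monotonicity gives $\tilde\Lambda\ge\Lambda=\Lambda(t)$. Since
$(1-e^{-x})/x$ is decreasing,
\[
1-\E e^{-t\bar y}\le1-e^{-\tilde\Lambda}
\le(1-e^{-\Lambda})\,\tilde\Lambda/\Lambda.
\]
Substituting this in \eqref{eq:H} and then using \eqref{eq:recip},
\begin{align*}
\E H_i(t)&\ge(1-e^{-\Lambda})
\Bigl\{\frac1{1-e^{-t}}-\frac ht-(1-h)\frac{\nu}{\Lambda}\Bigr\}\\
&\ge(1-e^{-\Lambda})\Bigl\{h\beta(t)-(1-h)\frac{\nu}{2\kappa_r}\Bigr\}.
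\end{align*}
This is the claim, because $\Delta_i=\nu\{h-(1-h)\nu/\kappa_r\}$.
\end{proof}

The closest earlier inequality known to us is the positivity of the
limiting score for a single Poisson sample \citep[Theorem~3.3]{Yang},
which corresponds to $\kappa_r=\infty$ and one infinite group.

\subsection{The threshold}

Define the pooled credibility factor
\[
Z=\frac{\sum_i\nu_i^2/\kappa_r}{\sum_i\sigma_i^2}.
\]
It equals $\nu/(\nu+\kappa_r)$ when all volumes equal $\nu$.

\begin{theorem}[The credibility threshold \lvl{L}]\label{thm:threshold}
Let the volumes lie in $[a,b]\subset(0,\infty)$. Suppose that, apart from
at most $J$ exceptional rows, either all the volumes $\nu_i$ are equal or
all the group sizes $n_i$ are equal. There is a constant $C$, depending
only on $(a,b,\kappa_r,\alpha,J)$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item With probability at least $1-C/I$, these statements are equivalent:
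\[
\text{(a) $\ell$ attains its supremum at $\infty$;}\qquad
\text{(b) $\ell'>0$ on $(0,\infty)$;}\qquad
\text{(c) $T\ge0$.}
\]
\item If $p>ZI$, then $\ell$ is strictly increasing on $(0,\infty]$ with
probability at least $1-CI/(p-ZI)^2$.
\item If $p<ZI$, then with probability at least $1-CI/(p-ZI)^2$ the
supremum of $\ell$ is attained at a finite $\kappa$ and not at $\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Below, $c$ and $C$ are positive constants that depend only on the stated
parameters. Each moment of $y_i$ is bounded by such a constant, and by
Jensen's inequality so is each moment of $\bar y_i$.

\emph{Step 1: the deterministic implications.} Clearly (b) implies (a).
By \eqref{eq:H}, $\kappa^2\ell'(\kappa)\to T/2$ as $\kappa\to\infty$. If
$T<0$, then $\ell$ is eventually strictly decreasing and (a) fails. So (a)
implies (c). Moreover, $T<0$ forces some $y_i$ to be positive, so that
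$\ell(\kappa)\to-\infty$ as $\kappa\to0$ and a finite maximiser exists.

\emph{Step 2: large $t$.} Choose $c_0\in(0,1]$ such that
$\E(1-e^{-y_i})\ge c_0$ for all volumes in $[a,b]$, and put $t_1=4/c_0$.
By Chebyshev's inequality, $\sum_i(1-e^{-y_i})\ge c_0I/2$ with probability
at least $1-C/I$. On that event,
\[
H(t)\ge\sum_i(1-e^{-y_i})-I/t>0\qquad(t\ge t_1).
\]

\emph{Step 3: fluctuations.} Put $g(t,y)=\int_0^ye^{-tx}\,dx$, so that
\[
H_i(t)=\frac{t}{1-e^{-t}}\,g(t,y_i)-g(t,\bar y_i),\qquad
|\partial_t^rg(t,y)-\partial_t^rg(t,y')|\le|y-y'|\max(y,y')^r.
\]
Replace $y_i$ by an independent copy $y_i'$. The mean of its group moves
by $|y_i-y_i'|/n_i$ and appears in $n_i$ terms. For $r\le3$ and
$t\le t_1$, the derivative $H^{(r)}(t)$ therefore moves by at most
$C|y_i-y_i'|(1+y_i+y_i'+\bar y_i)^3$. The Efron--Stein inequality
\citep{Steele} bounds the variance of a function of independent variables
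by half the sum of the expected squares of these changes. Hence
\begin{equation}\label{eq:var}
\Var H^{(r)}(t)\le CI\quad(r\le3,\ 0\le t\le t_1),
\qquad\text{and in particular}\quad \Var T\le CI.
\end{equation}

\emph{Step 4: the sign of $T$.} Put
$\bar\sigma^2=I^{-1}\sum_i\sigma_i^2\ge a$. Under either hypothesis,
$\sum_i\sigma_i^2/n_i=\bar\sigma^2p+O(1)$. By \eqref{eq:ET},
\[
\E T=\bar\sigma^2(p-ZI)+O(1).
\]
By \eqref{eq:var}, $T$ has the sign of $p-ZI$ with probability at least
$1-CI/(p-ZI)^2$. With Step~1 this proves (iii). Put
$Z_0=a/(a+\kappa_r)\le Z$. If $p\le Z_0I/2$, then $T<0$ with probability
at least $1-C/I$, and (a), (b) and (c) all fail. From now on we may assume
$p>Z_0I/2$.

\emph{Step 5: adding the minorants.} There is $\nu_*\in[a,b]$ such that
\begin{equation}\label{eq:align}
q(\nu_i,t)\Delta_i\ge q(\nu_*,t)\Delta_i
\end{equation}
for every $t>0$ and every non-exceptional row. With equal volumes, take
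$\nu_*$ to be their common value. With equal sizes $n$, take the point of
$[a,b]$ nearest to $\kappa_r/(n-1)$, or $\nu_*=b$ if $n=1$. Then
$\Delta_i\ge0$ for $\nu_i<\nu_*$ and $\Delta_i\le0$ for $\nu_i>\nu_*$, and
\eqref{eq:align} follows because $q$ is non-increasing in $\nu$.

On $(0,t_1]$, uniformly over $\nu\in[a,b]$, we have $q(\nu,t)\ge ct$,
$|q(\nu,t)-t/2|\le Ct^2$ and $\beta(t)-\frac12\ge ct$. An exceptional row
therefore violates \eqref{eq:align} by at most $Ct^2$. Summing
Lemma~\ref{lem:minorant} and using $\sum_i1/n_i=p>Z_0I/2$ gives
\begin{equation}\label{eq:EH}
\E H(t)\ge q(\nu_*,t)\,\E T+(cI-C)\,t^2\qquad(0<t\le t_1).
\end{equation}

\emph{Step 6: small $t$.} Let $\tilde H=H-\E H$ and
\[
\Omega=1+|T-\E T|+|\tilde H''(0)|+\int_0^{t_1}|\tilde H'''(t)|\,dt .
\]
By \eqref{eq:var}, $\E\Omega^2\le CI$. Since $\tilde H(0)=0$ and
$\tilde H'(0)=(T-\E T)/2$, Taylor's formula gives
$|\tilde H(t)-q(\nu_*,t)(T-\E T)|\le C\Omega t^2$ on $(0,t_1]$. Combining
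this with \eqref{eq:EH},
\[
H(t)\ge q(\nu_*,t)\,T+(cI-C\Omega)\,t^2\qquad(0<t\le t_1).
\]
By Markov's inequality, $cI>C\Omega$ with probability at least $1-C/I$. On
this event and that of Step~2, $T\ge0$ implies $H>0$ on $(0,\infty)$, and
then (b) follows from \eqref{eq:H}. This proves (i). Part (ii) follows
from (i) and Step~4, because $1/I\le I/(p-ZI)^2$.
\end{proof}

The exceptional rows accommodate the triangular shape, since each of the
$J-1$ incomplete accident years can be given its own level. For counts
the development pattern may then be profiled as well. It enters only the
multinomial split of the row totals, which does not involve $\kappa$.

\begin{remark}[Unequal volumes together with unequal sizes]\label{rem:both}
Part (i) fails without some hypothesis on the design. For counts, let a
fraction $\delta$ of the rows be singletons of volume
$\nu_1=2/(\delta\kappa_r)$, and let the others form one group of volume
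one. Then $T/I\to(1+\delta)/\kappa_r>0$ in probability, so infinity is a
local maximum. Let $d>0$ be the Kullback--Leibler divergence of the
negative binomial law with mean one and shape $\kappa_r$ from the Poisson
law with mean one. The law of large numbers, \eqref{eq:Pbounds} and
Jensen's inequality show that $\{\ell(\kappa_r)-\ell(\infty)\}/I$
converges in probability to a limit of at least
\[
(1-\delta)d-\delta\log(1+\nu_1/\kappa_r).
\]
This is positive for small $\delta$, and the local maximum is then not
global.
\end{remark}

\section{The Boundary at Practical Triangle Sizes}\label{sec:volume}

We return to the exact likelihood and keep the size of the triangle fixed.
Fix $I$, $J$, a single-frailty $\theta$ and positive numbers
$v_1,\dots,v_I,\tau_0$. Let
\begin{equation}\label{eq:regime}
\nu_i=s/v_i,\qquad\kappa_r=s/\tau_0,\qquad s\to\infty,
\end{equation}
so that each row keeps the credibility factor $\tau_0/(v_i+\tau_0)$. We
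write the argument of the likelihood as $\kappa=s/\tau$, so that the
boundary is $\tau=0$.

\subsection{The limit of a row}

Convergence of the likelihood does not decide whether its maximum lies
exactly at $\tau=0$. For that we need convergence of difference quotients
at the boundary. For one row define
\[
\Phi_s(x,\tau)=\frac{L(\hat\lambda e^{x/\sqrt s},\,s/\tau)}{f(\hat\lambda)},
\qquad
\Phi(x,\tau)=\Bigl(1+\frac\tau v\Bigr)^{-1/2}
\exp\Bigl\{-\frac{x^2}{2(v+\tau)}\Bigr\}.
\]
Let $\mu$ be the true level of the row, and let $e_j=X_j/\E X_j-1$ be the
relative errors of its cells.

\begin{lemma}[Gaussian limit of a row \lvl{V}]\label{lem:gauss}
Consider a sequence of rows under \eqref{eq:regime} along which each
$\sqrt s\,e_j$ converges, and put $\xi=\lim\sqrt s\sum_jw_je_j$. Let
$\tau_s\to\tau\in[0,\infty)$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\xi_s:=\sqrt s\log(\hat\lambda/\mu)\to\xi$.
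\item If $x_s\to x$, then $\Phi_s(x_s,\tau_s)\to\Phi(x,\tau)$. If also
$\tau_s>0$, then
\[
\frac{\Phi_s(x_s,\tau_s)-\Phi_s(x_s,0)}{\tau_s}\to
\frac{\Phi(x,\tau)-\Phi(x,0)}{\tau},
\]
where the limit is read as $\partial_\tau\Phi(x,0)$ when $\tau=0$.
\item If $|x_s|\to\infty$, then $\Phi_s(x_s,\tau_s)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\rho=0$ for counts, so that $\nu=(1-\rho)\mu$ for both kinds of
data. With $\bar e=\sum_jw_je_j$, Lemma~\ref{lem:product} gives
\begin{equation}\label{eq:masymp}
m(\lambda)=\lambda^\rho\mu^{1-\rho}\{1+(1-\rho)\bar e+O(1/s)\}+O(1).
\end{equation}
For large $s$ the row is informative, so $m(\hat\lambda)=\hat\lambda\ge1$
and
\[
(\hat\lambda/\mu)^{1-\rho}
=1+(1-\rho)\bar e+O(1/s)+O(\hat\lambda^{-\rho}\mu^{\rho-1}).
\]
The last term tends to zero, so $\hat\lambda/\mu\to1$. That term is then
$O(1/s)$, and (i) follows.

(ii) By \eqref{eq:masymp}, the concave functions
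$u\mapsto m(\hat\lambda u)/\hat\lambda$ converge to $u^\rho$. Their
derivatives therefore converge, and $m'(\hat\lambda)\to\rho$. Put
\[
\mathcal I(\lambda)=-\lambda^2(\log f)''(\lambda)
=m(\lambda)-\lambda m'(\lambda)
=k+\sum_l\frac{\lambda^2}{(\lambda+z_l)^2}.
\]
Then $\mathcal I(\hat\lambda)\sim(1-\rho)\mu=s/v$, and
$\mathcal I(\lambda)/\mathcal I(\hat\lambda)$ lies between $1$ and
$(\lambda/\hat\lambda)^2$. With $\lambda=\hat\lambda e^{x/\sqrt s}$ define
\[
\phi_s(x)=\frac{f(\lambda)}{f(\hat\lambda)},\qquad
\chi_s(x)=\frac{\lambda^2f''(\lambda)}{sf(\hat\lambda)}
=\phi_s(x)\,\frac{\{m(\lambda)-\lambda\}^2-\mathcal I(\lambda)}{s}.
\]
Integrating $(\log f)''$ from $\hat\lambda$ shows that $\phi_s\to\phi$ and
$\chi_s\to\phi''$ locally uniformly, where $\phi=\Phi(\cdot,0)$. It also
shows that, for large $s$,
\[
\phi_s(x)\le e^{-cx^2},\qquad |\chi_s(x)|\le C(1+x^2)\phi_s(x)
\qquad(\hat\lambda/2\le\lambda\le2\hat\lambda).
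\]
Outside this range, concavity of $\log f$ gives
$\phi_s\le\exp(-cs|\lambda/\hat\lambda-1|)$. Moreover
$0\le\mathcal I\le m\le\max(\lambda,\hat\lambda)$ gives
$|\chi_s|\le\phi_s\max(\lambda,\hat\lambda)^2/s$. Since
$\hat\lambda=O(s)$, the functions $\chi_s$ are uniformly bounded on
$\mathbb R$.

Now put $\kappa=s/\tau_s\to\infty$, $\zeta=\sqrt\kappa\,(U_\kappa-1)$ and
$u_r=1+r(U_\kappa-1)$. As $\E U_\kappa=1$, Taylor's formula gives
\[
\frac{\Phi_s(x_s,\tau_s)-\Phi_s(x_s,0)}{\tau_s}
=\E\Bigl[\zeta^2\int_0^1(1-r)\,u_r^{-2}\,
\chi_s(x_s+\sqrt s\log u_r)\,dr\Bigr].
\]
The variable $\zeta$ converges in law to a standard normal $\zeta_0$. The
bracket is at most $C\zeta^2(1+U_\kappa^{-2})$ in absolute value, which is
bounded in $L^2$ for large $\kappa$. The expectation therefore converges
to
\[
\E\Bigl[\zeta_0^2\int_0^1(1-r)\,\phi''(x+r\sqrt\tau\,\zeta_0)\,dr\Bigr].
\]
By Taylor's formula for $\Phi(x,\tau)=\E\phi(x+\sqrt\tau\,\zeta_0)$, this
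is the stated limit. Together with $\phi_s\to\phi$ it gives the
convergence of $\Phi_s$.

(iii) We have $\Phi_s(x_s,\tau_s)=\E\phi_s(x_s+\sqrt s\log U_\kappa)$, and
$\sqrt s\log U_\kappa$ is bounded in probability. The bounds on $\phi_s$
above, with $\phi_s\le1$, give the claim.
\end{proof}

\subsection{Arbitrary log-linear anchors}

Let $V$ be any $p$-dimensional subspace of $\mathbb R^I$. We hold $\theta$
at its true value and profile over the levels $\mu'$ for which
$(\log\mu_i'-\log\mu_i)_i\in V$. This covers known levels ($p=0$), an
exposure offset with a common scale ($p=1$), trends, groups and free
levels ($p=I$). Let $\xi_i\sim\mathcal N(0,v_i+\tau_0)$ be independent,
and put
\[
R(\tau)=\min_{\eta\in V}\sum_i\frac{(\xi_i-\eta_i)^2}{v_i+\tau},
\qquad
S=\sup_{\tau>0}\frac{R(0)-R(\tau)}{\sum_i\log(1+\tau/v_i)}.
\]

\begin{theorem}[Probability of the boundary \lvl{V}]\label{thm:volume}
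Under \eqref{eq:regime}, in amounts and in counts, the probability that
the exact profile likelihood attains its supremum at $\kappa=\infty$
converges to $\Pr(S<1)$. So does the probability that it attains its
supremum only there. If the volumes are equal, then for every $V$ the
limit is
\begin{equation}\label{eq:chi}
\Pr\bigl\{\chi^2_{I-p}<(1-Z)I\bigr\}.
\end{equation}
\end{theorem}

\begin{proof}
Apply the central limit theorem to the frailty and, conditionally on it,
to the compound Poisson cells. The variables $\sqrt s\,e_{ij}$ then have a
joint normal limit, in which $\sqrt s\sum_jw_je_{ij}$ has the law of
$\xi_i$. By Skorokhod's representation we may assume almost sure
convergence along any given sequence $s\to\infty$. We argue at a fixed
outcome, to which Lemma~\ref{lem:gauss} applies.

Up to a constant, the log-likelihood at the levels
$\mu_ie^{\eta_i/\sqrt s}$ and its limit are
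\[
Q_s(\eta,\tau)=\sum_i\log\Phi_{s,i}(\eta_i-\xi_{s,i},\tau),\qquad
Q(\eta,\tau)=\sum_i\log\Phi_i(\eta_i-\xi_i,\tau).
\]
Write $\bar Q_s(\tau)$ and $\bar Q(\tau)$ for their maxima over $V$. The
first is attained at some $\eta_s(\tau)$, by Lemma~\ref{lem:attain}. The
second is attained at a unique $\eta(\tau)$, and
\[
2\bar Q(\tau)=-R(\tau)-\sum_i\log(1+\tau/v_i).
\]
Let $\tau_s\to\tau<\infty$. Each term of $Q_s$ is non-positive, so
Lemma~\ref{lem:gauss}(iii) and comparison with $\eta=0$ show that
$\eta_s(\tau_s)$ is bounded. Part (ii) of the lemma then gives
$\eta_s(\tau_s)\to\eta(\tau)$ and $\bar Q_s(\tau_s)\to\bar Q(\tau)$.

Put $G_s(\tau)=\{\bar Q_s(\tau)-\bar Q_s(0)\}/\tau$, and define $G$
likewise, with $G(0)=\bar Q'(0)=\partial_\tau Q(\eta(0),0)$. We claim that
\begin{equation}\label{eq:G}
G_s(\tau_s)\to G(\tau)\qquad\text{whenever }0<\tau_s\to\tau\in[0,\infty).
\end{equation}
For $\tau>0$ this has just been shown. For $\tau=0$, note that
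$G_s(\tau_s)$ lies between the values of
$\{Q_s(\eta,\tau_s)-Q_s(\eta,0)\}/\tau_s$ at $\eta=\eta_s(0)$ and at
$\eta=\eta_s(\tau_s)$. Both values converge to
$\partial_\tau Q(\eta(0),0)$ by Lemma~\ref{lem:gauss}(ii).

If $S>1$, then $G(\tau)>0$ for some $\tau>0$. For large $s$ the supremum
is then not attained at the boundary.

If $S<1$, then $2G(\tau)\le-(1-S)\tau^{-1}\sum_i\log(1+\tau/v_i)$, so
$G<0$ on $[0,\infty)$. Choose $\bar\tau$ with
$\sum_i\log(1+\bar\tau/v_i)>R(0)$. By \eqref{eq:G} and compactness,
$G_s<0$ on $(0,\bar\tau]$ for large $s$. For the remaining dispersions we
free all the levels and apply Theorem~\ref{thm:free}(i):
\[
\sup_{\tau\ge\bar\tau}\bar Q_s(\tau)
\le\sum_i\log\frac{M_i(s/\bar\tau)}{f_i(\hat\lambda_i)}
\longrightarrow-\frac12\sum_i\log(1+\bar\tau/v_i)<\bar Q(0).
\]
The limit here is the case $V=\mathbb R^I$ of the convergence of
$\bar Q_s$. For large $s$ the boundary is therefore the only maximiser.

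The statistic $S$ is homogeneous of degree two in $\xi$, so each ray from
the origin meets $\{S=1\}$ at most once. Hence $\Pr(S=1)=0$, which proves
the first two statements. If $v_i=v$ for all $i$, then
$R(\tau)=R(0)v/(v+\tau)$, and so
\[
S=\frac{R(0)}{I}\,\sup_{x>0}\frac{x}{(1+x)\log(1+x)}=\frac{R(0)}{I}.
\]
Finally, $1-Z=v/(v+\tau_0)$ and $(1-Z)R(0)\sim\chi^2_{I-p}$.
\end{proof}

At $p=I$ the probability \eqref{eq:chi} is one. If next $I\to\infty$ and
$p/I\to\delta$, it tends to one for $\delta>Z$ and to zero for $\delta<Z$,
which is the threshold of Theorem~\ref{thm:threshold}. The calculation
within the limiting Gaussian model is known, and we claim no novelty for
it: see \citet{MT} for equal variances and \citet{CR} for models with one
variance component. The theorem transfers it to the global maximum of the
compound likelihood.

\subsection{A numerical illustration}

\citet[Section~7.1]{VO} reports how often the exact anchored fit reaches
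the boundary on simulated $10\times10$ amount triangles. The volumes in
that design are unequal, with mean $23.15$. Table~\ref{tab:compare}
evaluates \eqref{eq:chi} at this mean. The comparison is an illustration,
since Theorem~\ref{thm:volume} gives no error bound at a finite volume.

\begin{table}[!htbp]
\centering
\caption{Percentage of triangles with an infinite estimate of the row
dispersion: formula \eqref{eq:chi} with $I=10$ and $\nu=23.15$, against
the simulation of \citet{VO}, which uses $500$ triangles per line.}
\label{tab:compare}
\small
\begin{tabular}{@{}rrrrrr@{}}
\toprule
& & \multicolumn{2}{c}{Common scale ($p=1$)}
& \multicolumn{2}{c}{Known levels ($p=0$)}\\
\cmidrule(lr){3-4}\cmidrule(lr){5-6}
$\kappa_r$ & $Z$ & formula & simulated & formula & simulated\\
\midrule
3 & 0.89 & 0.1 & 0.4 & 0.0 & 0.2\\
5 & 0.82 & 0.5 & 1.0 & 0.2 & 0.4\\
10 & 0.70 & 3.6 & 3.8 & 1.9 & 2.0\\
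20 & 0.54 & 13.5 & 13.0 & 8.6 & 8.2\\
50 & 0.32 & 34.6 & 36.8 & 25.9 & 26.6\\
\bottomrule
\end{tabular}
\end{table}

\section{Implications for Macro-Level Reserving}\label{sec:implications}

\paragraph{How much anchoring is needed.} A correct anchor need not lift
the boundary. Suppose that blocks of $n$ accident years of volume $\nu$
share a level. By Theorem~\ref{thm:threshold}, the estimate is infinite
with probability tending to one when $\kappa_r>(n-1)\nu$, and finite with
probability tending to one when $\kappa_r<(n-1)\nu$. In the first case,
adding further blocks does not help.

\paragraph{What other estimators recover.} For $Z<p/I<1$ the loss is due
to profiling. Two distinct rows of one group satisfy
\[
\E[y_i(y_i-1)]=(1+1/\kappa_r)\nu_i^2,\qquad \E[y_iy_{i'}]=\nu_i^2,
\]
and there are at least $(I-p)/2$ disjoint pairs of this kind. With volumes
in $[a,b]$, Chebyshev's inequality shows that the ratio of the two sums
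over these pairs converges to $1+1/\kappa_r$ as $I-p\to\infty$. With $I$
unrestricted levels the position is different. By \eqref{eq:beta}, the law
of the triangle at $\kappa$ is a mixture, over the levels, of its laws at
any $\kappa'>\kappa$. A test of $\kappa'$ that is valid for all levels
therefore has power at most its size against $\kappa$. This is the known
nesting of Gamma mixtures (\citealp{Gleser}; \citealp[Lemma~5.1]{Kim}).

\paragraph{Scope.} Among the numbered results, only
Lemma~\ref{lem:attain} and Theorem~\ref{thm:free}(i) allow a cell shock.
For amounts, Theorem~\ref{thm:threshold} concerns the working likelihood
with $A$ known. For the exact amount likelihood we have shown that the
boundary begins below $p/I=1$ at every fixed volume, and at $p/I=Z$ when
the volume tends to infinity first. Its exact position at a fixed volume
is not determined here.

\section{Conclusion}\label{sec:conclusion}

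The free-level boundary is the end point of a phase transition. With one
level per accident year, the profile likelihood of the row dispersion
rises strictly towards homogeneity on every non-zero triangle. With shared
levels it continues to do so, with high probability, until the number of
levels per accident year falls to the credibility factor. A likelihood fit
that is meant to recover the row dispersion must therefore spend fewer
than $ZI$ parameters on its levels.

\end{document}
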